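\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}

\title{A short proof of the comparison theorem for the scaled spectral preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled spectral preconditioner moves the $k$ largest eigenvalues of a symmetric positive-definite matrix to a common value $\theta$. Diouane, G\"urol, Mouhtal and Orban proved that, in exact arithmetic and with exact eigenpairs, any $\theta\in[\lambda_{k+1},\lambda_k]$ gives conjugate gradient iterates whose energy-norm error never exceeds that of the unpreconditioned method started from the same point. We derive this theorem from one inequality between minima and maxima of numbers. The proof needs no information on Ritz values and no case analysis. In the same setting, a second short argument shows that the comparison holds for all initial guesses and all iterations if and only if $\lambda_k\lambda_{k+1}/(2\lambda_k-\lambda_{k+1})\le\theta\le\lambda_k$.
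\end{abstract}

\noindent\textbf{Key words.} Conjugate gradient method, spectral preconditioner, comparison theorem, energy norm.

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F10

\section{Introduction}

Variational data assimilation and other inverse problems lead to many related symmetric positive-definite (SPD) systems of the form
\begin{equation}\label{eq:system}
Ax=b,
\end{equation}
each of which receives only a few iterations of the conjugate gradient method (CG)~\cite{HS}. Eigenpairs gathered during one solve can be reused in the next through a spectral preconditioner~\cite{GG,GST}, which moves the $k$ largest eigenvalues of $A$ to a point $\theta>0$. Because the preconditioned method (PCG) is stopped early, it should be at least as accurate as CG at whichever iteration it stops.

Diouane, G\"urol, Mouhtal and Orban~\cite[Theorem~4.4]{DGMO} gave such a guarantee. In exact arithmetic and with exact eigenpairs, if $\theta$ lies between the $k$-th and $(k+1)$-th largest eigenvalues, then the energy-norm error of PCG is at most that of CG at every iteration and for every common initial guess. We call this the \emph{comparison theorem}. Later work treats the best cluster position for a fixed iteration budget~\cite{DGMObudget}, perturbed matrices~\cite{DGMOpert}, and rounding errors~\cite{ET}.

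The proof in~\cite{DGMO} builds on an idea of Greenbaum~\cite{Greenbaum}: two spectra can be compared by turning a polynomial that is small on one into a polynomial that is small on the other. It uses the fact that the roots of the CG polynomial are Ritz values, and hence real and located in the spectral interval. A lemma then distinguishes three positions of those roots relative to $\theta$. In each case it defines a polynomial and checks it separately on the moved and on the unmoved eigenvalues.

We keep the idea of transferring a polynomial and remove the other two ingredients, the Ritz values and the case analysis. We factor over $\C$, replace each factor $1-\alpha t$ with $1-\max\{|\alpha|,1/\theta\}\,t$, and verify a single inequality that covers all factors and all eigenvalues. The only property of CG and PCG that we use is that they minimize the error. Working with one factor at a time also lets us characterize the SPD preconditioners commuting with $A$ for which the comparison holds, and thereby find the exact range of $\theta$.

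Section~\ref{sec:notation} fixes notation and Section~\ref{sec:background} recalls the minimization property. The proof of the comparison theorem is in Section~\ref{sec:main}. The remainder of Section~\ref{sec:scaled}, on which that proof does not depend, gives the exact range and relates our arguments to earlier ones. Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

The SPD matrix $A\in\R^{n\times n}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $s_1,\dots,s_n$. We write $\|x\|_A=(x^\top Ax)^{1/2}$. The solution of~\eqref{eq:system} is $x^*$. For an initial guess $x_0$, we set
\[
e_0:=x^*-x_0,\qquad r_0:=Ae_0,\qquad w_i:=\lambda_i\,(s_i^\top e_0)^2 .
\]
Every nonnegative vector of weights $(w_1,\dots,w_n)$ arises from some $x_0$. The set of real polynomials $p$ with $\deg p\le\ell$ and $p(0)=1$ is $\PP_\ell(0)$. Arithmetic and eigenpairs are exact throughout.

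\section{Background}\label{sec:background}

Let $x_\ell$ be the CG iterates and let $\hat x_\ell$ be the PCG iterates with an SPD preconditioner $F$, both started from $x_0$. A sequence that reaches $x^*$ is understood to stay there. The classical minimization property~\cite[Chapters~6 and~9]{Saad} states that $\hat x_\ell$ minimizes $\|x^*-x\|_A$ over
\[
x\in x_0+\operatorname{span}\{Fr_0,\,(FA)Fr_0,\,\dots,\,(FA)^{\ell-1}Fr_0\},
\]
and CG is the case $F=I_n$. Since $Fr_0=FAe_0$, the errors $x^*-x$ on this affine space are exactly the vectors $q(FA)e_0$ with $q\in\PP_\ell(0)$. If $FAs_i=\mu_is_i$ for all $i$, expanding $e_0$ in the eigenbasis gives
\begin{equation}\label{eq:min}
\|x^*-x_\ell\|_A^2=\min_{p\in\PP_\ell(0)}\sum_{i=1}^n w_i\,p(\lambda_i)^2,
\qquad
\|x^*-\hat x_\ell\|_A^2=\min_{q\in\PP_\ell(0)}\sum_{i=1}^n w_i\,q(\mu_i)^2 .
\end{equation}

\section{The scaled spectral preconditioner}\label{sec:scaled}

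For $1\le k<n$ and $\theta>0$, the preconditioner studied in~\cite{DGMO} is
\begin{equation}\label{eq:F}
F_\theta:=I_n+\sum_{i=1}^k\Bigl(\frac{\theta}{\lambda_i}-1\Bigr)s_is_i^\top .
\end{equation}
We denote its PCG iterates by $\hat x_\ell(\theta)$. They satisfy~\eqref{eq:min} with $\mu_i=\theta$ for $i\le k$ and $\mu_i=\lambda_i$ for $i>k$.

\subsection{\boldmath $\theta$ between $\lambda_{k+1}$ and $\lambda_k$}\label{sec:main}

We begin with the comparison theorem.

\begin{theorem}[{\cite[Theorem~4.4]{DGMO}}]\label{thm:main}
Let $1\le k<n$ and $\theta\in[\lambda_{k+1},\lambda_k]$. For every common initial guess $x_0$ and every $\ell\ge1$,
\begin{equation}\label{eq:comparison}
\|x^*-\hat x_\ell(\theta)\|_A\le\|x^*-x_\ell\|_A .
\end{equation}
\end{theorem}

\begin{proof}
By the choice of $\theta$, we have $\mu_i=\min\{\lambda_i,\theta\}$ for all $i$. Let $p$ attain the first minimum in~\eqref{eq:min}. Factor it as $p(t)=\prod_{m=1}^{\ell}(1-\alpha_mt)$ with $\alpha_m\in\C$, possibly zero, and define $q\in\PP_\ell(0)$ by
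\[
q(t):=\prod_{m=1}^{\ell}(1-\beta_mt),\qquad \beta_m:=\max\{|\alpha_m|,\,1/\theta\}.
\]
For any $i$ and $m$, dropping the indices,
\begin{equation}\label{eq:key}
\min\{|\alpha|\lambda,\,1\}\le\min\{\beta\lambda,\,\beta\theta\}
=\beta\mu
=\max\{|\alpha|\mu,\,\mu/\theta\}\le\max\{|\alpha|\lambda,\,1\}.
\end{equation}
Thus $\beta\mu$ lies between $1$ and $|\alpha|\lambda$, so that $|1-\beta\mu|\le\bigl|1-|\alpha|\lambda\bigr|\le|1-\alpha\lambda|$. Multiplying over $m$ gives $|q(\mu_i)|\le|p(\lambda_i)|$, and~\eqref{eq:min} yields
\[
\|x^*-\hat x_\ell(\theta)\|_A^2\le\sum_{i=1}^n w_i\,q(\mu_i)^2\le\sum_{i=1}^n w_i\,p(\lambda_i)^2=\|x^*-x_\ell\|_A^2 .\qedhere
\]
\end{proof}

The monotonicity result~\cite[Theorem~4.6]{DGMO} follows from the same lines.

\begin{corollary}\label{cor:monotone}
Let $1\le k\le k'<n$, $\theta\in[\lambda_{k+1},\lambda_k]$ and $\theta'\in[\lambda_{k'+1},\lambda_{k'}]$, with $\theta'\le\theta$. Build $F_\theta$ from $k$ eigenpairs and $F_{\theta'}$ from $k'$ eigenpairs. Then $\|x^*-\hat x_\ell(\theta')\|_A\le\|x^*-\hat x_\ell(\theta)\|_A$ for every common $x_0$ and every $\ell\ge1$.
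\end{corollary}

\begin{proof}
The two preconditioned spectra are $\mu_i=\min\{\lambda_i,\theta\}$ and $\mu_i'=\min\{\mu_i,\theta'\}$, and the weights in~\eqref{eq:min} are the same for both. The proof of Theorem~\ref{thm:main} therefore applies with $(\mu_i,\mu_i',\theta')$ in place of $(\lambda_i,\mu_i,\theta)$.
\end{proof}

\subsection{\boldmath The exact range of $\theta$}\label{sec:exact}

By~\cite[Proposition~4.2]{DGMO}, inequality~\eqref{eq:comparison} fails for some $x_0$ and $\ell=1$ when $\theta\notin[\lambda_{k+1}^2/\lambda_k,\lambda_k]$. That result and Theorem~\ref{thm:main} leave a gap, which raises the question
\begin{quote}
\emph{For exactly which $\theta>0$ does~\eqref{eq:comparison} hold for all $x_0$ and all $\ell$?}
\end{quote}
It takes no more work to answer it for any SPD preconditioner that commutes with $A$, that is, any that shares an orthonormal eigenbasis with $A$.

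\begin{theorem}\label{thm:exact}
Let $Fs_i=\varphi_is_i$ with $\varphi_i>0$, and let $\mu_i=\varphi_i\lambda_i$, for $i=1,\dots,n$. The following statements are equivalent.
\begin{itemize}
\item[\textup{(i)}] $\|x^*-\hat x_\ell\|_A\le\|x^*-x_\ell\|_A$ for every common $x_0$ and every $\ell\ge1$.
\item[\textup{(ii)}] $\|x^*-\hat x_1\|_A\le\|x^*-x_1\|_A$ for every common $x_0$.
\item[\textup{(iii)}] $|\mu_i-\mu_j|\le\min\{\varphi_i,\varphi_j\}\,|\lambda_i-\lambda_j|$ for all $i,j$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (ii) is a special case of (i).

Assume (ii) and let $i\ne j$. Choose $x_0$ with $w_i=\varepsilon>0$, $w_j=1$, and all other weights zero. For $\ell=1$, each problem in~\eqref{eq:min} is the minimization of a quadratic in one variable, and (ii) becomes
\[
\frac{\varepsilon(\mu_i-\mu_j)^2}{\varepsilon\mu_i^2+\mu_j^2}\le
\frac{\varepsilon(\lambda_i-\lambda_j)^2}{\varepsilon\lambda_i^2+\lambda_j^2}.
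\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $|\mu_i-\mu_j|\le\varphi_j|\lambda_i-\lambda_j|$. Exchanging $i$ and $j$ completes the proof of (iii).

Assume (iii). Given $\alpha\in\C$, put $d_i:=|1-\alpha\lambda_i|$. Since $\lambda_j-\lambda_i=\lambda_j(1-\alpha\lambda_i)-\lambda_i(1-\alpha\lambda_j)$,
\[
\mu_j-\mu_i\le\min\{\varphi_i,\varphi_j\}\,(\lambda_jd_i+\lambda_id_j)\le\mu_jd_i+\mu_id_j .
\]
Hence $(1-d_i)/\mu_i\le(1+d_j)/\mu_j$ for all $i,j$. The real number $\beta:=\max_i\,(1-d_i)/\mu_i$ therefore satisfies $1-d_j\le\beta\mu_j\le1+d_j$, that is,
\[
|1-\beta\mu_j|\le|1-\alpha\lambda_j|,\qquad j=1,\dots,n.
\]
Now factor a minimizer $p$ in~\eqref{eq:min} and replace each factor $1-\alpha t$ with the corresponding $1-\beta t$. The resulting $q\in\PP_\ell(0)$ has $|q(\mu_j)|\le|p(\lambda_j)|$ for all $j$, and (i) follows from~\eqref{eq:min}.
\end{proof}

Applying this criterion to~\eqref{eq:F} answers the question.

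\begin{corollary}\label{cor:range}
Let $1\le k<n$ and $\theta>0$. Inequality~\eqref{eq:comparison} holds for every common $x_0$ and every $\ell\ge1$ if and only if
\begin{equation}\label{eq:range}
\frac{\lambda_k\lambda_{k+1}}{2\lambda_k-\lambda_{k+1}}\le\theta\le\lambda_k .
\end{equation}
\end{corollary}

\begin{proof}
Condition (iii) holds when $i,j\le k$, because its left side vanishes, and when $i,j>k$, because it is an equality. For $i\le k<j$ it reads
\[
|\theta-\lambda_j|\le\min\{\theta/\lambda_i,\,1\}\,(\lambda_i-\lambda_j).
\]
This forces $\theta\le\lambda_i$. For such $\theta$, division by $\theta\lambda_j$ turns it into $|1/\lambda_j-1/\theta|\le1/\lambda_j-1/\lambda_i$. The condition for the pair $(i,j)$ is thus equivalent to
\[
\frac1{\lambda_i}\le\frac1\theta\le\frac2{\lambda_j}-\frac1{\lambda_i}.
\]
Both bounds are tightest at $(i,j)=(k,k+1)$, where they give~\eqref{eq:range}.
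\end{proof}

The interval~\eqref{eq:range} strictly contains $[\lambda_{k+1},\lambda_k]$ whenever $\lambda_k>\lambda_{k+1}$. Its left endpoint exceeds $\lambda_{k+1}/2$. Consequently, if $\lambda_{k+1}\ge2$, the customary choice $\theta=1$ is worse than CG at the first iteration for some initial guess. For instance, let $A=\operatorname{diag}(4,2)$ and $k=1$, so that~\eqref{eq:range} is $[4/3,4]$. With $e_0=(1,1)^\top$, the squared error after one iteration is $4/9$ for CG and $2/3$ for PCG with $\theta=1$.

\subsection{\boldmath The other choices of $\theta$}

Two further choices of $\theta$ are analyzed in~\cite{DGMO}, independently of the comparison theorem. For completeness, we read the underlying results off~\eqref{eq:min}.

The first choice minimizes the error after one iteration~\cite[Theorem~4.7]{DGMO}. Suppose that $\sum_{i\le k}w_i$ and $\sum_{i>k}w_i$ are both positive. We have
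\[
\|x^*-\hat x_1(\theta)\|_A^2=\min_{\beta\in\R}\Bigl\{(1-\beta\theta)^2\sum_{i\le k}w_i+\sum_{i>k}w_i(1-\beta\lambda_i)^2\Bigr\}.
\]
The second term is minimal only at $\beta=1/\theta_r$, where $\theta_r:=\sum_{i>k}w_i\lambda_i^2\big/\sum_{i>k}w_i\lambda_i$, and the first vanishes only at $\beta=1/\theta$. Hence $\theta_r$ is the unique best value of $\theta$.

The second choice comes from a comparison with deflation~\cite[Theorem~4.9]{DGMO}, whose original proof is already direct and runs as follows. Let $x_\ell^{\mathrm{Def}}$ be the CG iterates started from $x_0+\sum_{i\le k}\lambda_i^{-1}s_is_i^\top r_0$. This initial guess sets $w_1,\dots,w_k$ to zero and keeps the other weights. For every $\theta>0$,
\[
\|x^*-x_{\ell+1}^{\mathrm{Def}}\|_A\le\|x^*-\hat x_{\ell+1}(\theta)\|_A\le\max_{i>k}\Bigl|1-\frac{\lambda_i}{\theta}\Bigr|\,\|x^*-x_\ell^{\mathrm{Def}}\|_A .
\]
The lower bound is obtained by discarding the first $k$ terms of the second sum in~\eqref{eq:min}. The upper bound is obtained by taking $q(t)=(1-t/\theta)p(t)$, where $p$ is a minimizing polynomial for $x_\ell^{\mathrm{Def}}$.

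\subsection{Discussion}

When the roots of $p$ are positive, the polynomial $q$ in the proof of Theorem~\ref{thm:main} is the one that~\cite[Lemma~4.3]{DGMO} constructs case by case. The simplification lies in why it works. The proof of that lemma treats the moved eigenvalues through properties of the whole polynomial: either $q$ vanishes at $\theta$, or all roots of $p$ are below $\theta$ and $|p|$ increases beyond it. It then needs separate estimates for the unmoved eigenvalues. Inequality~\eqref{eq:key} shows that no factor grows in modulus at any eigenvalue, wherever its root lies in $\C\setminus\{0\}$. We therefore never need to know that the roots are real, that they lie in $[\lambda_n,\lambda_1]$, or that $p$ has degree exactly $\ell$. In particular, early termination of CG needs no separate argument.

The comparison of spectra through eigenvalue ratios, invoked in~\cite{DGMO}, goes back to Greenbaum~\cite{Greenbaum}. The ratio condition $1\le\mu_i/\mu_j\le\lambda_i/\lambda_j$ for $i<j$ implies condition (iii) of Theorem~\ref{thm:exact}, since it gives $\varphi_i\le\varphi_j$ and hence $0\le\mu_i-\mu_j\le\varphi_i(\lambda_i-\lambda_j)$. Condition (iii) also allows eigenvalues to change order, as they do when $\theta<\lambda_{k+1}$. The choice of $\beta$ in the proof of Theorem~\ref{thm:exact} is the usual way of finding a common point of pairwise intersecting intervals, familiar from McShane's extension of Lipschitz functions~\cite{McShane}.

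We know of no earlier statement of Theorem~\ref{thm:exact} or Corollary~\ref{cor:range}, and of no earlier proof of Theorem~\ref{thm:main} simpler than the one in~\cite{DGMO}. We were not able to consult the full texts of~\cite{DGMObudget} and~\cite{Greenbaum}; none of our proofs relies on them.

\section{Conclusion}\label{sec:conclusion}

We have reduced the comparison theorem of~\cite{DGMO} to the minimization property of CG, the factorization of a polynomial over $\C$, and inequality~\eqref{eq:key}. We have also shown that an SPD preconditioner commuting with $A$ is at least as accurate as CG in the energy norm at all iterations and for all initial guesses exactly when it is so at the first iteration for all initial guesses. For the scaled spectral preconditioner, this gives the interval~\eqref{eq:range}. These results assume exact arithmetic and exact eigenpairs; the effects of perturbations and rounding are studied in~\cite{DGMOpert,ET}.

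\end{document}
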